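\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\setlist[itemize]{leftmargin=*,itemsep=2pt,topsep=2pt}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\bfl}{\widehat b^{\,\rm flow}}
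\newcommand{\bval}{\widehat b^{\,\rm val}}
\newcommand{\bagg}{\widehat b^{\,\rm agg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Offline Mean-Field Games under Realizability Alone:\\
A Coupled Minimax Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a Nash equilibrium of a mean-field game from logged
transitions when the statistical assumptions concern the equilibrium alone: the
data cover its occupancy, and two function classes contain its soft
$q$-function and its density ratio. We show that efficient learning is possible
exactly when the interaction between agents is monotone in the sense of Lasry
and Lions. In the monotone case, a minimax estimator that treats the population
and Bellman equations as one system has exploitability of order
$\min\{1,1/(\tau\sqrt n),1/(\tau^3n)\}$ at temperature $\tau$. It needs no
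Bellman completeness, and the bound does not involve the number of states. This
rate is minimax optimal for every smooth, nontrivial, monotone interaction. For
every non-monotone interaction and all small $\tau$, no number of transitions
independent of the size of the state space suffices, and even three-state games
require $\exp(\Omega(1/\tau))$ full trajectories.
\end{abstract}

\section{Introduction}

A navigation service holds logs of individual trips and wants to recommend
routes to a whole city. Once drivers follow its advice, congestion changes, and
the advice is useful only if no driver then prefers to deviate. This is the
problem of learning an equilibrium of a mean-field game
\citep{lasry2007,huang2006} from offline data \citep{brunnbauer2025}. For a
single regularized agent, it is enough that the data cover the optimal policy
and that two functions attached to that policy are realizable
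\citep{zhan2022,uehara2023}. For two-player zero-sum games, covering the
equilibrium is not enough even in tabular problems \citep{cui2022}. To our
knowledge, it was not known which of these two cases mean-field games resemble.
The closest value-based guarantee \citep{zhang2023} uses online data,
realizability for every policy, Bellman completeness, and exploratory behavior
policies. In this paper we determine for which interactions assumptions on the
equilibrium alone suffice, and at what rate.

The reward in a mean-field game depends on the distribution of the population.
That distribution solves a flow equation whose dynamics are unknown and whose
policy is the one being learned. An error in the flow therefore changes the
reward, which changes the policy, which changes the flow again.

Standard algorithms are modular. They estimate the flow of the current policy,
form the reward, and then evaluate or optimize against it. We show that under
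our assumptions neither the flow of a non-equilibrium policy nor the best
response to a non-equilibrium reward can be estimated. We instead take up an
idea from reward transfer. \citet{hao2026} solve the equation that generates a
reward jointly with the soft Bellman equation that consumes it, and an adjoint
identity then cancels the first-order effect of the upstream residual. In a
mean-field game the upstream equation is itself the adjoint of the Bellman
equation, so the population serves as the dual certificate. After the
cancellation one cross term is left, and monotonicity is precisely the statement
that this term has the right sign.

\textbf{Contributions.}
\begin{itemize}
\item We give a coupled minimax estimator for monotone games that requires
realizability and coverage of the equilibrium only.
\item We prove an identity in which every empirical residual is multiplied by
an estimation error, and derive from it a $1/n$ bound on the relative entropy to
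the equilibrium and a bound on exploitability.
\item We prove that monotonicity is necessary. Every non-monotone interaction
admits hard instances, both for transition data and for trajectory data.
\item For transition data, we prove a lower bound that matches our upper bound
in the sample size, the temperature, and the coverage constant. It holds for
every smooth nontrivial monotone interaction.
\end{itemize}

\section{Problem Setup: From Logged Transitions to a Mean-Field Equilibrium}
\label{sec:setup}

\paragraph{Environment.} Each agent acts for $H$ steps in a Markov decision
process with disjoint finite layers $\mathcal S_1,\dots,\mathcal S_H$ of
arbitrary size, a finite action set $\mathcal A$, and a fixed initial state
$s_1\in\mathcal S_1$. We write $x=(s,a)$ and
$\mathcal X_h=\mathcal S_h\times\mathcal A$. The transition kernel $P$ and the
mean $r(x)$ of the random base reward $R\in[-1,1]$ are unknown and do not depend
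on the population. A Markov policy $\pi$ has trajectory law $\PP^\pi$ and
occupancies $d_h^\pi$ on $\mathcal X_h$. We write
$(\pi f)(s)=\sum_a\pi(a\mid s)f(s,a)$. For a measure $m$, we write $m(f)$ for
the integral of $f$ and $\|f\|_m=m(f^2)^{1/2}$.

\paragraph{Interaction.} Let $\cZ$ be a closed convex subset of the unit ball
of a Hilbert space $\mathcal H$. A known feature map $\phi$ satisfies
$\|\phi(x)\|\le1$ and $\sum_h\phi(x_h)\in\cZ$ for all choices of
$x_h\in\mathcal X_h$. A population that follows $\pi$ produces the
\emph{aggregate} $z(\pi):=\sum_hd_h^\pi(\phi)\in\cZ$. Each agent then pays
$\ip{\phi(x)}{F(z(\pi))}$ at $x$, where the \emph{price map}
$F:\cZ\to\mathcal H$ is known and $L$-Lipschitz. We call $F$ \emph{monotone} if
\begin{equation}
\label{eq:monotone}
\ip{z-z'}{F(z)-F(z')}\ge0\qquad\text{for all }z,z'\in\cZ .
\end{equation}
With $\phi(x)$ the indicator vector of $x$ divided by $\sqrt H$, this model
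covers all Lipschitz population-dependent rewards, and \eqref{eq:monotone} is
the Lasry--Lions condition. Other features keep the constants free of the number
of states. For example, a congestion cost $\sum_{x'}k(x,x')d_h(x')$ with a
positive semidefinite kernel $k\le1$ corresponds to $F(z)=Hz$.

\paragraph{Soft control.} Fix a temperature $\tau\in(0,1]$ and a reference
policy $\pi_{\rm ref}$ with full support. The return at price $p$ is
\[
J(\pi,p):=\E^\pi\sum_{h=1}^H\Bigl[r(x_h)-\ip{\phi(x_h)}{p}
-\tau\log\frac{\pi(a_h\mid s_h)}{\pi_{\rm ref}(a_h\mid s_h)}\Bigr],
\qquad J^\star(p):=\max_\pi J(\pi,p).
\]
For a function $q$, define
\[
\Omega q(s):=\tau\log\sum_a\pi_{\rm ref}(a\mid s)\exp\frac{q(s,a)}{\tau},
\qquad
\pi_q(a\mid s):=\pi_{\rm ref}(a\mid s)\exp\frac{q(s,a)-\Omega q(s)}{\tau},
\]
with $\Omega q=0$ after step $H$. Let $q_p$ solve
$q_p=r-\ip\phi p+P\Omega q_p$. Substituting
$r-\ip\phi p=\tau\log(\pi_{q_p}/\pi_{\rm ref})+\Omega q_p-P\Omega q_p$ into $J$
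and telescoping gives the standard identity
\begin{equation}
\label{eq:soft}
J^\star(p)-J(\pi,p)
=\tau\sum_h\E^\pi\,\KL\bigl(\pi(\cdot\mid s_h)\,\|\,\pi_{q_p}(\cdot\mid s_h)\bigr)
=\tau\,\KL(\PP^\pi\,\|\,\PP^{\pi_{q_p}}).
\end{equation}

\paragraph{Data.} For each $h$, the dataset $\mathcal D_h$ consists of $n$
i.i.d.\ tuples $(x,R,s')$, where $x\sim\rho_h$, $R$ is a base reward at $x$, and
$s'\sim P(\cdot\mid x)$. The average over $\mathcal D_h$ is $\hE_h$. We speak of
\emph{transition data} if the $H$ datasets are independent, and of
\emph{trajectory data} if they come from $n$ episodes of a behavior policy. Our
upper bounds hold for both.

\paragraph{Learning objective.} The learner returns a Markov policy and is
judged by its exploitability
\[
\cE(\pi):=J^\star\bigl(F(z(\pi))\bigr)-J\bigl(\pi,F(z(\pi))\bigr).
\]

\subsection{Equilibrium realizability}

An equilibrium is a policy $\pi^\star=\pi_{q^\star}$ such that
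$q^\star=q_{p^\star}$, where $p^\star=F(z^\star)$ and $z^\star=z(\pi^\star)$. We
write $d_h^\star$ for its occupancies. Fix constants
$B\ge2+\sup_{\cZ}\|F\|$ and $C\ge1$.

\begin{assumption}[Realizability and coverage of one equilibrium]
\label{ass:main}
The learner has finite classes $\cQ$ of $[-B,B]$-valued functions and $\cW$ of
$[0,C]$-valued functions. For some equilibrium, $q^\star\in\cQ$, and there is
$w^\star\in\cW$ with $d_h^\star=w^\star\rho_h$ for all $h$.
\end{assumption}

Nothing is assumed about any other policy or price. In particular, the data need
not cover the best response to the policy that the learner returns.

\subsection{Coupled residual system}

A \emph{candidate} is a triple $\theta=(q,w,z)\in\cQ\times\cW\times\cZ$, and
$\theta^\star:=(q^\star,w^\star,z^\star)$. A candidate describes the population
at step $h$ in two ways, once by reweighting $\mathcal D_h$ and once by moving
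the reweighted $\mathcal D_{h-1}$ forward:
\[
\mu_h^\theta(f):=\hE_h[wf],\qquad
\nu_h^\theta(f):=\hE_{h-1}\bigl[w(x)(\pi_qf)(s')\bigr]\ \ (h\ge2),\qquad
\nu_1^\theta(f):=(\pi_qf)(s_1).
\]
Its temporal-difference error is
$T_\theta:=R-\ip{\phi(x)}{F(z)}+\Omega q(s')-q(x)$. The flow, aggregate, and
value residuals are
\begin{equation}
\label{eq:residuals}
\bfl_h(\theta;f):=\nu_h^\theta(f)-\mu_h^\theta(f),\qquad
\bagg(\theta):=\sum_h\mu_h^\theta(\phi)-z,\qquad
\bval_h(\theta;g):=\hE_h[g\,T_\theta].
\end{equation}
All three have mean zero at $\theta^\star$. The first two determine the reward,
as the source block does in \citet{hao2026}, and the third uses it. Here the
dependence also runs in the opposite direction, through $\pi_q$.

\section{A Minimax Estimator for Offline Mean-Field Games}
\label{sec:estimator}

The residuals are tested against differences of candidates, so no further
function class is required. Let $\psi_{w,w'}:=(w-w')/(w+w')$, with $0/0=0$. With
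$q,q'$ ranging over $\cQ$ and $w,w'$ over $\cW$, set
\[
\cF_0:=\{1\}\cup\Bigl\{\frac{q-q'}{2B}\Bigr\}\cup\{\psi_{w,w'}\},\qquad
\cF:=\{f,f^2:f\in\cF_0\},\qquad
\cG:=\{w-w'\}\cup\{w(q-q')\}.
\]
Every function in $\cF$ is bounded by one. The \emph{violation} $\alpha(\theta)$
is the least $\alpha\ge0$ such that, for all $h$, $f\in\cF$, and $g\in\cG$,
\begin{align}
|\bfl_h(\theta;f)|&\le\alpha\|f\|_{\mu_h^\theta}+\alpha^2,\label{eq:tf}\\
\|\bagg(\theta)\|&\le H\alpha,\label{eq:ta}\\
|\bval_h(\theta;g)|&\le B\alpha\bigl(\hE_h[g^2]/C\bigr)^{1/2}.\label{eq:tv}
\end{align}
Thus $\alpha(\theta)$ is a maximum over tests. The coupled estimator minimizes
it over all three blocks at once. It picks any
$\widehat\theta=(\widehat q,\widehat w,\widehat z)$ with
\begin{equation}
\label{eq:estimator}
\alpha(\widehat\theta)\le\inf_\theta\alpha(\theta)+n^{-1/2},
\qquad\text{and returns }\widehat\pi:=\pi_{\widehat q}.
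\end{equation}
For $\delta\in(0,1)$, let $\ell:=\log(46H|\cQ|^2|\cW|^2/\delta)$ and
$\alpha_n:=5\sqrt{C\ell/n}$. The estimator does not depend on $\delta$.

\begin{proposition}[The equilibrium passes the tests]
\label{prop:pass}
Suppose Assumption~\ref{ass:main} holds and $H\alpha_n\le1/2$. With probability
at least $1-\delta$, we have $\alpha(\theta^\star)\le\frac45\alpha_n$ and, for
every $q\in\cQ$,
\begin{equation}
\label{eq:emp_to_pop}
\KL(\PP^{\pi^\star}\|\,\PP^{\pi_q})
\le2\sum_h\nu_h^{\theta^\star}\bigl(\KL(\pi^\star\|\pi_q)\bigr)
+\frac{BH\alpha_n^2}{\tau}.
\end{equation}
Here $\KL(\pi^\star\|\pi_q)$ is the divergence between action distributions,
viewed as a function of the state.
\end{proposition}

This is the only probabilistic step of the upper bound. The next two sections
show, for every dataset, that two candidates with small violation have similar
policies.

\section{Structural Orthogonality of the Coupled System}
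\label{sec:orthogonality}

Fix candidates $\theta=(q,w,z)$ and $\theta'=(q',w',z')$. Write
$\pi,\mu_h,\nu_h$ for the objects attached to $\theta$, and
$\pi',\mu_h',\nu_h'$ for those attached to $\theta'$. Define
$\Delta_q:=q-q'$, $\Delta_w:=w-w'$, $\Delta_p:=F(z)-F(z')$, and
\[
K_h:=\nu_h\bigl(\KL(\pi\|\pi')\bigr)+\nu_h'\bigl(\KL(\pi'\|\pi)\bigr),
\qquad K:=\sum_hK_h .
\]

\begin{theorem}[Cancellation of first-order terms]
\label{thm:identity}
For every price map, dataset, and pair of candidates,
\begin{align}
\tau K+\ip{z-z'}{\Delta_p}
={}&\sum_h\bigl[\bfl_h(\theta;\Delta_q)-\bfl_h(\theta';\Delta_q)\bigr]
-\sum_h\bigl[\bval_h(\theta;\Delta_w)-\bval_h(\theta';\Delta_w)\bigr]\nonumber\\
&-\ip{\bagg(\theta)-\bagg(\theta')}{\Delta_p}.
\label{eq:identity}
\end{align}
\end{theorem}

When all residuals vanish, this is the uniqueness argument of
\citet{lasry2007}. Its statistical use comes from the form of the right side.
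Each residual is tested only against the discrepancy in another block, so every
term is a product of two small quantities. The tests involve only the two
candidates, which is why completeness is not needed. On the left, $\tau K$ is
the curvature supplied by regularization, and the other term is nonnegative
under \eqref{eq:monotone}.

A uniform deviation bound on the right side would give only
$\tau K=O(n^{-1/2})$. To do better we must bound $\Delta_w$, $\Delta_p$, and
$\Delta_q$ in terms of $K$ itself.

\section{Error Propagation Between Flow and Value}
\label{sec:propagation}

Two exact solutions with similar policies have similar flows and values. Our
candidates satisfy the equations only against the tests in $\cF$ and $\cG$. The
next lemma shows that these tests are enough.

\begin{lemma}[Policy error controls flow, price, and value error]
\label{lem:propagation}
Suppose $\alpha(\theta),\alpha(\theta')\le\alpha\le1/(2H)$, and let
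$D:=\sqrt{HK}+H\alpha$. Then, for all $h$,
\[
\|\psi_{w,w'}\|_{\mu_h+\mu_h'}\le5D,\qquad
\|\Delta_p\|\le17LHD,\qquad
\max\{\|\Delta_q\|_{\mu_h},\|\Delta_q\|_{\mu_h'}\}\le(34LH^2+6B)D .
\]
\end{lemma}

The flow bound is a forward recursion and the value bound is a backward
recursion. In both, the error from the neighboring step enters with coefficient
one, so errors add over the horizon. The lemma does not use monotonicity.

Inserting these bounds into \eqref{eq:identity} closes the loop. Let
$\Lambda:=BH+LH^3$, and let $c$ denote absolute constants.

\begin{theorem}[Stability of the coupled system]
\label{thm:stability}
If $F$ is monotone and $\alpha(\theta),\alpha(\theta')\le\alpha\le1/(2H)$, then
$K\le cH\Lambda^2\alpha^2/\tau^2$.
\end{theorem}

The bound is global. The candidates need not be close to begin with, and $F$
need not be strictly monotone or a gradient.

\section{Global Finite-Sample and Exploitability Guarantees}
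\label{sec:guarantees}

\begin{theorem}[Distance to the equilibrium]
\label{thm:kl}
Suppose $F$ is monotone, Assumption~\ref{ass:main} holds, and
$H\alpha_n\le1/2$. With probability at least $1-\delta$,
\[
\KL(\PP^{\pi^\star}\|\,\PP^{\widehat\pi})\le cH\Lambda^2\alpha_n^2/\tau^2 .
\]
\end{theorem}

The price map may itself come from an earlier estimation stage. In that case
only its error at the equilibrium matters.

\begin{corollary}[Estimated price map]
\label{cor:estimated}
Run \eqref{eq:estimator} with a monotone $L$-Lipschitz map $\widehat F$ in place
of $F$, and suppose $\|\widehat F(z^\star)-F(z^\star)\|\le\zeta$. Then
Theorem~\ref{thm:kl} holds with $\alpha_n$ replaced throughout by
$\alpha_n+\sqrt C\zeta/B$.
\end{corollary}

\subsection{Exploitability from equilibrium error}

Deploying $\widehat\pi$ moves the price away from $p^\star$, and a deviating
agent responds to the new price. The resulting rate is
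\[
\cR(n,\tau):=\min\Bigl\{1,\ \frac1{\tau\sqrt n},\ \frac1{\tau^3n}\Bigr\}.
\]

\begin{theorem}[Exploitability]
\label{thm:upper}
Suppose Assumption~\ref{ass:main} holds. For $q\in\cQ$ and
$\kappa:=\KL(\PP^{\pi^\star}\|\,\PP^{\pi_q})$,
\begin{equation}
\label{eq:conversion}
\cE(\pi_q)\le(\tau+4BH+2L)\kappa+\min\bigl\{2L\sqrt{2\kappa},\ L^2\kappa/\tau\bigr\}.
\end{equation}
Consequently, if $F$ is monotone, there is $c_1$, polynomial in $H,B,L$, such
that for all $n$, $\tau$, and $\delta$, with probability at least $1-\delta$,
\[
\cE(\widehat\pi)\le c_1\,\cR\bigl(n/(C\ell),\tau\bigr).
\]
Moreover,
$\E\,\cE(\widehat\pi)\le c_1\bigl(1+\log(46H|\cQ|^2|\cW|^2)\bigr)\,\cR(n/C,\tau)$.
\end{theorem}

The minimum in \eqref{eq:conversion} is the gain from responding to the shifted
price. It produces a change of regime at $n\asymp\tau^{-4}$, where the shift
falls below the temperature.

\section{Lower Bounds}
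\label{sec:lower}

In this section $\cZ$ and $F$ are fixed and $C\ge4$. A \emph{hard family} is a
finite set of two-action games with price map $F$. The games share the state
space, the features, the data distributions, and classes with
$|\cQ|,|\cW|\le2$, and each satisfies Assumption~\ref{ass:main}. The learner
knows the family and may randomize. The \emph{minimax exploitability} of the
family is the infimum over learners of the largest value of
$\E\,\cE(\widehat\pi)$ over its games.

\begin{theorem}[Monotonicity is necessary]
\label{thm:nonmonotone}
If $F$ is not monotone, there are $\gamma,\tau_0>0$, depending only on $F$, such
that for all $\tau\le\tau_0$ the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item With transition data and any $n$, there is a hard family with $H=4$ whose
minimax exploitability is at least $\gamma/16$. In this family
$d_h^\pi\le C\rho_h$ for every policy $\pi$.
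\item With trajectory data and $n\le\frac12\exp(\gamma/(2\tau))$, there is a
hard family of two games with $H=2$ and three states whose minimax
exploitability is at least $\gamma/16$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives the characterization. For
either data format, the games with price map $F$ can be learned to
exploitability $\varepsilon$ under Assumption~\ref{ass:main}, from a number of
samples polynomial in $H,B,L,C,\log(|\cQ||\cW|),1/\tau$, and $1/\varepsilon$,
\emph{if and only if $F$ is monotone}.

Call $F$ \emph{nontrivial} if $\ip{z_2-z_3}{F(z_1)-F(z_0)}\ne0$ for some
$z_0,\dots,z_3\in\cZ$. Otherwise the population shifts the returns of all
policies equally, and the game is a single-agent problem.

\begin{theorem}[The rate is optimal]
\label{thm:lower}
Let $F$ be monotone, nontrivial, and the restriction to $\cZ$ of a continuously
differentiable map. There is $c_F>0$ such that, with transition data and for all
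$n\ge1$, $\tau\in(0,1]$, and $C\ge4$, some hard family with $H=4$ has minimax
exploitability at least $c_F\,\cR(n/C,\tau)$.
\end{theorem}

For fixed horizon and class sizes, the two bounds agree without logarithmic
factors. They also determine the cost of reaching an equilibrium of the
unregularized game by way of regularization. Let $\cE_0$ denote exploitability
with $\tau=0$ in the definition of $J$.

\begin{corollary}[Unregularized equilibria]
\label{cor:unreg}
Let $F$ be as in Theorem~\ref{thm:lower}, let $\pi_{\rm ref}$ be uniform, and
impose Assumption~\ref{ass:main} at $\tau=\varepsilon/(2H\log|\mathcal A|)$. As
$\varepsilon\to0$, with $H,B,L,|\mathcal A|$, and the class sizes fixed,
$n=O(C\varepsilon^{-4})$ suffices for $\E\,\cE_0(\widehat\pi)\le\varepsilon$.
With transition data, $n=\Omega(C\varepsilon^{-4})$ is necessary, already for
$H=4$ and $|\mathcal A|=2$.
\end{corollary}

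The same construction explains why we solve the equations jointly.

\begin{proposition}[Modular subproblems cannot be solved]
\label{prop:modular}
Suppose $\cZ$ has more than one point, and let $F$ be any price map. There are a
price $p$ and $c_F'>0$ such that, for all $n$ and $\tau$, some hard family with
transition data and $|\cQ|=|\cW|=1$ has the following properties. For a fixed
policy $\pi^+$, every estimator of $z(\pi^+)$ has expected error at least $c_F'$
on some game. Every learner of a best response to $p$ has
$\E[J^\star(p)-J(\widehat\pi,p)]\ge c_F'$ on some game.
\end{proposition}

Hence no argument that requires accurate flows or best responses away from the
equilibrium can work under Assumption~\ref{ass:main}. The coupled estimator never
forms these quantities.

\section{Related Work}

\paragraph{Learning in mean-field games.}
Fictitious play and mirror descent converge in monotone games
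\citep{perrin2020,perolat2022}. \citet{zhang2023} add general value
approximation, with online episodes and completeness for every policy, and
obtain an estimation error of order $n^{-1/2}$. Online and with a realizable
model class, monotonicity is not needed \citep{huang2024a,huang2024b}. Those
results also allow population-dependent dynamics.
Theorem~\ref{thm:nonmonotone} shows that monotonicity cannot be dropped offline
under equilibrium coverage, even with a class of two models. For known models,
\citet{guo2024} treat occupancies and values as joint unknowns of one
optimization problem.

\paragraph{Offline games.}
\citet{brunnbauer2025} propose a modular offline algorithm for mean-field games
with known population-dependent rewards and evaluate it empirically.
\citet{chen2021} analyze offline mean-field learning with a cooperative
objective. \citet{makkar2026} study learning a representation of the population,
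which we take as given. \citet{cui2022} show that zero-sum games require
coverage of unilateral deviations, and the instance behind
Theorem~\ref{thm:nonmonotone}(ii) is in the spirit of theirs.

\paragraph{Offline learning under realizability.}
Guarantees from one realizable primal--dual pair were developed by
\citet{zhan2022}, \citet{huang2022}, and \citet{uehara2023}. \citet{liu2026}
sharpen the soft-control guarantee through a second-order performance difference
lemma, to which one step in the proof of \eqref{eq:conversion} is related.
Self-normalized tests of Bellman residuals appear in \citet{zanette2022}. Our
backward recursion uses the fact that Bellman operators are nonexpansive in
occupancy-weighted norms \citep{tsitsiklis1997,laan2025}. Our forward recursion
is related to the relative-entropy contraction of the flow operator used by
\citet{laan2026}. These works on contraction concern a fixed policy and a fixed
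reward. Hiding a random partition in a large layer of states is a device of
\citet{foster2022}, also used by \citet{liu2026}. Our partition has no effect on
values at the equilibrium price, but it changes the aggregate.

\paragraph{Coupled estimation.}
Our starting point is the treatment of reward transfer by \citet{hao2026}. Their
system is triangular, its multipliers are realized by separate classes, and its
squared error is bounded at rate $n^{-1/2}$. The mean-field system is circular
and need not be the optimality system of any Lagrangian. We therefore replace
quadratic growth at a fixed multiplier by the two-candidate identity
\eqref{eq:identity}.

\section{Conclusion}

When realizability and coverage are assumed only at the equilibrium, an offline
mean-field game can be learned efficiently if its price map is monotone, and
every non-monotone price map admits games that cannot. The positive result comes
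from solving the flow and Bellman equations together, so that each residual acts
only through the error in another block. For transition data the resulting rate
is optimal in the sample size, the temperature, and the coverage constant.

\appendix

\section{Proofs for Section~\ref{sec:estimator}}

We first record a fact used throughout. For $q,q'\in\cQ$, let
$\Delta_V:=\Omega q-\Omega q'$, $k:=\KL(\pi_q\|\pi_{q'})$, and
$k':=\KL(\pi_{q'}\|\pi_q)$. Then $|\Delta_V|\le2B$ and
$\tau\log(\pi_q/\pi_{q'})=\Delta_q-\Delta_V$. Averaging under each policy gives
\begin{equation}
\label{eq:softdiff}
\Delta_V=\pi_q\Delta_q-\tau k=\pi_{q'}\Delta_q+\tau k',
\qquad
\tau\bigl|\log(\pi_q/\pi_{q'})\bigr|\le4B,\qquad 0\le\tau k,\tau k'\le4B .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:pass}}

\begin{proof}
We use the following Bernstein inequality \citep[Lemma~2]{smale2007}. If
$X_1,\dots,X_n$ are i.i.d.\ in a Hilbert space and $\|X_i\|\le C$, then with
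probability at least $1-2\exp(-\ell)$,
\begin{equation}
\label{eq:bernstein}
\Bigl\|\frac1n\sum_iX_i-\E X_1\Bigr\|
\le\sqrt{\frac{2\ell\,\E\|X_1\|^2}{n}}+\frac{2C\ell}{n}.
\end{equation}
Let $M:=|\cQ||\cW|$ and $\beta:=C\ell/n$, so that $\alpha_n^2=25\beta$ and
$\beta\le1$. Write $\mu_h,\nu_h$ for the measures of $\theta^\star$. We verify
each test with $\alpha=4\sqrt\beta$.

\emph{Flow tests.} Let $\cF^+$ consist of $f,f^2,f^4$ for $f\in\cF_0$, together
with $\tau\KL(\pi^\star\|\pi_q)/(4B)$ for $q\in\cQ$. This class has at most
$10M^2$ members, all bounded by one. For $f\in\cF^+$, the summands of $\mu_h(f)$
and $\nu_h(f)$ are bounded by $C$ and have mean $d_h^\star(f)$. Their second
moments are at most $Cd_h^\star(f^2)$, by Jensen's inequality in the case of
$\nu_h$. Also $\nu_1=d_1^\star$. Outside an event of probability
$40HM^2\exp(-\ell)$, we therefore have
\begin{equation}
\label{eq:dev}
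|m(f)-d_h^\star(f)|\le\sqrt{2\beta d_h^\star(f^2)}+2\beta
\qquad\text{for all }h,\ f\in\cF^+,\ m\in\{\mu_h,\nu_h\}.
\end{equation}
If $f\ge0$, then $f^2\le f$ and
$\sqrt{2\beta d_h^\star(f)}\le d_h^\star(f)/2+\beta$, so
\begin{equation}
\label{eq:mult}
d_h^\star(f)\le2m(f)+6\beta .
\end{equation}
For $f\in\cF$, apply \eqref{eq:dev} to $f$ and \eqref{eq:mult} to $f^2$. This
gives
\[
|\nu_h(f)-\mu_h(f)|\le2\sqrt{2\beta(2\mu_h(f^2)+6\beta)}+4\beta
\le4\sqrt\beta\,\|f\|_{\mu_h}+16\beta,
\]
which is \eqref{eq:tf}. Applying \eqref{eq:mult} to
$\tau\KL(\pi^\star\|\pi_q)/(4B)$ with $m=\nu_h$ and summing over $h$ gives
\eqref{eq:emp_to_pop}.

\emph{Aggregate test.} Apply \eqref{eq:bernstein} to $w^\star\phi$, whose second
moment is at most $C$. Outside an event of probability $2H\exp(-\ell)$, we have
$\|\mu_h(\phi)-d_h^\star(\phi)\|\le\sqrt{2\beta}+2\beta\le4\sqrt\beta$ for all
$h$. Summing gives \eqref{eq:ta}.

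\emph{Value tests.} Condition on the pairs $x$ in $\mathcal D_h$. The variables
$T_{\theta^\star}$ are then independent and centered, and each lies in an
interval of length $2+2B\le4B$. By Hoeffding's inequality,
$|\hE_h[gT_{\theta^\star}]|\le B(8\ell\,\hE_h[g^2]/n)^{1/2}$ with probability at
least $1-2\exp(-\ell)$. Since $|\cG|\le2M^2$, \eqref{eq:tv} holds for all $h$
and $g$ outside an event of probability $4HM^2\exp(-\ell)$.

The three failure probabilities sum to at most $46HM^2\exp(-\ell)=\delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:orthogonality}}

\subsection{Proof of Theorem~\ref{thm:identity}}

\begin{proof}
The base reward cancels in the difference
\begin{equation}
\label{eq:Tdiff}
T_\theta-T_{\theta'}=\Delta_V(s')-\Delta_q(x)-\ip{\phi(x)}{\Delta_p}.
\end{equation}
The average $\hE_h[w\Delta_V(s')]$ equals $\nu_{h+1}(\Delta_V)$ for $h<H$ and is
zero for $h=H$. Hence
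\[
\sum_h\hE_h[w(T_\theta-T_{\theta'})]
=\sum_h\bigl[\nu_h(\Delta_V)-\mu_h(\Delta_q)\bigr]-\Delta_V(s_1)
-\ip{z+\bagg(\theta)}{\Delta_p},
\]
and the same holds with $w',\mu_h',\nu_h',z'$, and $\bagg(\theta')$. By
\eqref{eq:softdiff}, $\nu_h(\Delta_V)=\nu_h(\Delta_q)-\tau\nu_h(k)$ and
$\nu_h'(\Delta_V)=\nu_h'(\Delta_q)+\tau\nu_h'(k')$. Therefore
\begin{align*}
\sum_h\hE_h[w(T_\theta-T_{\theta'})]
&=\sum_h\bigl[\bfl_h(\theta;\Delta_q)-\tau\nu_h(k)\bigr]-\Delta_V(s_1)
-\ip{z+\bagg(\theta)}{\Delta_p},\\
\sum_h\hE_h[w'(T_\theta-T_{\theta'})]
&=\sum_h\bigl[\bfl_h(\theta';\Delta_q)+\tau\nu_h'(k')\bigr]-\Delta_V(s_1)
-\ip{z'+\bagg(\theta')}{\Delta_p}.
\end{align*}
The difference of the left sides is
$\sum_h[\bval_h(\theta;\Delta_w)-\bval_h(\theta';\Delta_w)]$. Subtracting and
rearranging gives \eqref{eq:identity}.
\end{proof}

\section{Proofs for Section~\ref{sec:propagation}}

\subsection{Proof of Lemma~\ref{lem:propagation}}

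\begin{proof}
\emph{Comparison of norms.} Let $f\in\cF_0$, $a=\|f\|_{\nu_h}$, and
$b=\|f\|_{\mu_h}$. Test \eqref{eq:tf} with $f^2$. Since $f^4\le f^2$, we get
$|a^2-b^2|\le\alpha b+\alpha^2$. If $a+b\le\alpha$, then $|a-b|\le\alpha$.
Otherwise we divide by $a+b$. In both cases,
\begin{equation}
\label{eq:norms}
\bigl|\,\|f\|_{\nu_h}-\|f\|_{\mu_h}\bigr|\le2\alpha .
\end{equation}
Take $f=1$ and use $\nu_1(1)=1$ and $\nu_{h+1}(1)=\mu_h(1)$. This gives
$\mu_h(1)^{1/2}\le1+2H\alpha\le2$. The same bounds hold for $\theta'$.

\emph{Forward recursion.} Let $\psi:=\psi_{w,w'}$, $e_0:=0$, and
$e_h:=\|\psi\|_{\mu_h+\mu_h'}$. By the definition of $\psi$,
\begin{equation}
\label{eq:tri}
e_h^2=\hE_h\Bigl[\frac{(w-w')^2}{w+w'}\Bigr]=(\mu_h-\mu_h')(\psi).
\end{equation}
By \eqref{eq:norms}, $\widetilde e_h:=\|\psi\|_{\nu_h+\nu_h'}\le e_h+3\alpha$.
Testing \eqref{eq:tf} with $\psi$ for both candidates gives
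\begin{equation}
\label{eq:fwd1}
e_h^2\le(\nu_h-\nu_h')(\psi)+2\alpha e_h+2\alpha^2 .
\end{equation}
Let $h\ge2$. For a tuple in $\mathcal D_{h-1}$, evaluate $w,w'$ at $x$ and
$\pi,\pi'$ at $s'$. Tuples with $w+w'=0$ contribute nothing. For the others, set
$\bar\pi:=(w\pi+w'\pi')/(w+w')$, so that
\[
w\pi-w'\pi'=(w-w')\bar\pi+\frac{2ww'}{w+w'}(\pi-\pi').
\]
Apply both sides to $\psi$ and average. The left side gives
$(\nu_h-\nu_h')(\psi)$. By the Cauchy--Schwarz and Jensen inequalities, the
first term on the right contributes at most
\[
e_{h-1}\bigl(\hE_{h-1}[(w+w')\,\bar\pi(\psi^2)]\bigr)^{1/2}=e_{h-1}\widetilde e_h .
\]
For the second term, the logarithmic mean is at most the arithmetic mean, so
$\sum_a(\pi-\pi')^2/(\pi+\pi')\le(k+k')/2$. Hence
\[
|(\pi-\pi')\psi|\le\bigl((k+k')/2\bigr)^{1/2}\bigl((\pi+\pi')(\psi^2)\bigr)^{1/2}.
\]
With $\underline w:=\min\{w,w'\}$ we have $2ww'/(w+w')\le2\underline w$. The
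second term thus contributes at most
\[
2\bigl(\hE_{h-1}[\underline w\,(k+k')/2]\bigr)^{1/2}
\bigl(\hE_{h-1}[\underline w\,(\pi+\pi')(\psi^2)]\bigr)^{1/2}
\le\sqrt{2K_h}\;\widetilde e_h .
\]
For $h=1$ the same computation applies at $s_1$ with both weights equal to one.
Substituting into \eqref{eq:fwd1} gives
\[
e_h^2\le\bigl(e_{h-1}+\sqrt{2K_h}+2\alpha\bigr)(e_h+3\alpha).
\]
For nonnegative numbers, $t^2\le a(t+b)$ implies $t\le a+b$. Therefore
$e_h\le e_{h-1}+\sqrt{2K_h}+5\alpha$, and summing gives
$e_h\le\sqrt{2HK}+5H\alpha\le5D$.

\emph{Prices.} By \eqref{eq:tri} and Cauchy--Schwarz,
$\hE_h|w-w'|\le e_h(\mu_h(1)+\mu_h'(1))^{1/2}\le15D$. Together with
\eqref{eq:ta}, this gives $\|z-z'\|\le15HD+2H\alpha\le17HD$. Hence
$\|\Delta_p\|\le17LHD$.

\emph{Backward recursion.} Let $a_h:=\|\Delta_q\|_{\mu_h}$. Test \eqref{eq:tv}
with $g=w\Delta_q$ for both candidates. Since $\hE_h[g^2]\le Ca_h^2$, we obtain
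$|\hE_h[w\Delta_q(T_\theta-T_{\theta'})]|\le2B\alpha a_h$. Insert
\eqref{eq:Tdiff}, and use Cauchy--Schwarz and $\mu_h(1)\le4$:
\[
a_h^2\le a_h\bigl(\|\Delta_V\|_{\nu_{h+1}}+2\|\Delta_p\|+2B\alpha\bigr).
\]
The first term in the parentheses is absent for $h=H$. For $h<H$,
\eqref{eq:softdiff}, Jensen's inequality, and \eqref{eq:norms} with
$f=\Delta_q/(2B)$ give
\[
\|\Delta_V\|_{\nu_{h+1}}\le\|\Delta_q\|_{\nu_{h+1}}+\|\tau k\|_{\nu_{h+1}}
\le a_{h+1}+4B\alpha+\sqrt{4B\tau K_{h+1}} .
\]
Summing the recursion and using $\tau\le1\le B$ yields
\[
a_h\le2H\|\Delta_p\|+6BH\alpha+2B\sqrt{HK}\le(34LH^2+6B)D .
\]
Exchanging the two candidates gives the bound on $\|\Delta_q\|_{\mu_h'}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}

\begin{proof}
We bound the three parts of the right side of \eqref{eq:identity} with
Lemma~\ref{lem:propagation}. Testing \eqref{eq:tf} with $\Delta_q/(2B)$ gives
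$|\bfl_h(\theta;\Delta_q)|\le\alpha\|\Delta_q\|_{\mu_h}+2B\alpha^2$, and
likewise for $\theta'$. Since $H\alpha\le D$, the flow terms total at most
$(68LH^3+16BH)\alpha D$. By \eqref{eq:tri}, $\hE_h[\Delta_w^2]\le2Ce_h^2$, so
\eqref{eq:tv} bounds the value terms by $15BH\alpha D$. By \eqref{eq:ta}, the
aggregate term is at most $34LH^2\alpha D$.

Monotonicity lets us drop $\ip{z-z'}{\Delta_p}$ from the left side, so
$\tau K\le102\Lambda\alpha D$. Since $\Lambda/\tau\ge1$,
\[
D^2\le2HK+2H^2\alpha^2\le206H\Lambda\alpha D/\tau .
\]
Thus $D\le206H\Lambda\alpha/\tau$, and the claim follows from $K\le D^2/H$.
\end{proof}

\section{Proofs for Section~\ref{sec:guarantees}}

\subsection{Proofs of Theorem~\ref{thm:kl} and Corollary~\ref{cor:estimated}}

\begin{proof}
Work on the event of Proposition~\ref{prop:pass}. Since
$n^{-1/2}\le\alpha_n/5$, both $\theta^\star$ and $\widehat\theta$ have violation
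at most $\alpha_n$. Apply Theorem~\ref{thm:stability} to this pair. The sum in
\eqref{eq:emp_to_pop} with $q=\widehat q$ is at most $K$, and
$BH/\tau\le H\Lambda^2/\tau^2$. This proves the theorem.

For the corollary, replacing $F$ by $\widehat F$ changes $T_{\theta^\star}$ by
at most $\zeta$. It therefore changes $\bval_h(\theta^\star;g)$ by at most
$\zeta\,\hE_h[g^2]^{1/2}$, and it leaves the other residuals unchanged. The
violation of $\theta^\star$ grows by at most $\sqrt C\zeta/B$. We now repeat the
argument, applying Theorem~\ref{thm:stability} to $\widehat F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The feature sum of every trajectory has norm at most one. By Pinsker's
inequality, any two policies satisfy
\begin{equation}
\label{eq:pinsker}
\|z(\pi)-z(\pi')\|\le\min\Bigl\{2,\sqrt{2\KL(\PP^\pi\|\,\PP^{\pi'})}\Bigr\}.
\end{equation}
Let $\pi=\pi_q$ and $p=F(z(\pi))$, so that $\|p-p^\star\|\le L\sqrt{2\kappa}$.
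Since $J(\pi,p)=J(\pi,p^\star)-\ip{z(\pi)}{p-p^\star}$,
\[
\cE(\pi)=\bigl[J^\star(p)-J^\star(p^\star)+\ip{z^\star}{p-p^\star}\bigr]
+\bigl[J^\star(p^\star)-J(\pi,p^\star)\bigr]
+\ip{z(\pi)-z^\star}{p-p^\star}.
\]
The last term is at most $2L\kappa$. By \eqref{eq:soft} and \eqref{eq:pinsker},
the first bracket equals
\[
\max_{\pi'}\bigl\{-\tau\KL(\PP^{\pi'}\|\,\PP^{\pi^\star})
-\ip{z(\pi')-z^\star}{p-p^\star}\bigr\}
\le\min\Bigl\{2\|p-p^\star\|,\ \frac{\|p-p^\star\|^2}{2\tau}\Bigr\}.
\]
The second bracket equals $\tau\KL(\PP^\pi\|\,\PP^{\pi^\star})$. By
\eqref{eq:softdiff}, the log-likelihood ratio $U$ of $\PP^\pi$ to
$\PP^{\pi^\star}$ is at most $U_0:=4BH/\tau$. We have
$te^t\le(1+t)(e^t-1)$ for $t\ge0$, and $|t|e^t\le1-e^t$ for $t\le0$. Integrating
between $0$ and $U$ gives
\[
Ue^U-e^U+1\le(1+U_0)(e^U-1-U).
\]
Taking expectations under $\PP^{\pi^\star}$ yields
$\KL(\PP^\pi\|\,\PP^{\pi^\star})\le(1+U_0)\kappa$. This proves
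\eqref{eq:conversion}.

For the rate, let $n':=n/(C\ell)$. We always have $\cE(\pi_q)\le6BH$, because
$\tau\log(\pi_q/\pi_{\rm ref})\le2B$. If $H\alpha_n>1/2$ or $\tau^2n'\le1$, then
$\cR(n',\tau)\ge1/(100H^2)$ and this crude bound suffices. Otherwise
Theorem~\ref{thm:kl} gives $\kappa\le cH\Lambda^2/(\tau^2n')$, and also
$1/(\tau^2n')\le\cR(n',\tau)$. Substituting into \eqref{eq:conversion} proves
the high-probability bound. Finally, $\cR(n',\tau)\le\ell\,\cR(n/C,\tau)$ and
$\widehat\pi$ does not depend on $\delta$. Integrating over $\delta$ gives the
bound in expectation.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

Throughout, $\mathcal A=\{\pm1\}$ and $\pi_{\rm ref}$ is uniform. Let $I(m)$ be
the relative entropy to the uniform law of an action with mean $m$. Define
\[
\Gamma(t):=\tau\log\cosh(t/\tau),\qquad G(m,t):=\Gamma(t)-mt+\tau I(m).
\]
If $q(s,a)=\text{const}+at$ and $\pi$ has mean action $m$ at $s$, then
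$\tau\KL(\pi\|\pi_q)(s)=G(m,t)\ge0$, and $\pi_q$ has mean action $\tanh(t/\tau)$.
The function $\Gamma$ is even and convex. For $t\ge0$, concavity gives
$\tanh t\ge\frac34\min\{t,1\}$, and
\begin{equation}
\label{eq:Gamma}
\Gamma(t)\ge t-\tau\log2,\qquad \Gamma(t)\ge\tfrac38\min\{t,t^2/\tau\}.
\end{equation}
We also use an elementary testing bound. Let $\mathsf P_1,\dots,\mathsf P_k$ be
laws of the data, and let $L_1,\dots,L_k\ge0$ be losses with
$\sum_iL_i(\pi)\ge L_0$ for all $\pi$. Then every learner satisfies
\begin{equation}
\label{eq:testing}
\max_i\E_{\mathsf P_i}L_i(\widehat\pi)\ge\frac{L_0}{k}\int\min_i d\mathsf P_i .
\end{equation}

\subsection{A shared construction}

Let $B_0:=2+\sup_{\cZ}\|F\|$. Call $(y,u,v)$ \emph{admissible} if
$\|u\|,\|v\|\le1/(4B_0)$ and $y+tu+t'v\in\cZ$ for all $|t|\le5$ and $|t'|\le1$.
Fix such a triple and $\omega\in\{0,1\}$ with $\omega v=0$. Let $N:=100n^2$. The
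states, features, and base rewards are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Step & State & Feature of action $a$ & Base reward\\
\midrule
1 & $s_1$ & $y+\omega au$ & $\pm1$ with mean $\bar ra$\\
1 & $s_\varnothing$ (unreachable) & $y$ & $0$\\
2 & $j\in\{1,\dots,N\}$ & $0$ & $0$\\
3 & $(i,i')\in\{\pm1\}^2$ & $4iu$ & $i'$\\
4 & $s_4$ & $av$ & $a\ip v{F(y)}$\\
\bottomrule
\end{tabular}
\end{center}
A game is indexed by $(\bar r,m^\circ,\sigma,\xi)$. Here $\sigma\in\{\pm1\}$,
the vector $\xi\in\{\pm1\}^N$ sums to zero, and $\bar r,m^\circ\in[-1,1]$
satisfy
\begin{equation}
\label{eq:fixed}
m^\circ=\tanh\frac{\bar r-\omega\ip u{p^\circ}}{\tau},
\qquad p^\circ:=F(y+\omega m^\circ u).
\end{equation}
The state $s_\varnothing$ leads to a uniform $j$, and every state at step three
leads to $s_4$. The remaining transitions are
\[
P(j\mid s_1,a)=\frac1N\Bigl(1+\xi_j\,\frac{a-m^\circ}{2}\Bigr),\qquad
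P(i,i'\mid j,a)=\frac14\Bigl(1+\sigma\xi_j\,\frac{i+4\ip u{p^\circ}i'}{2}\Bigr).
\]
These are probabilities because $|4\ip u{p^\circ}|\le1$. Rewards are drawn
independently of next states. The distribution $\rho_1$ puts mass $1/C$ on each
pair $(s_1,a)$ and the rest on $s_\varnothing$. The other $\rho_h$ are uniform.
Since $C\ge4$, every policy satisfies $d_h^\pi\le C\rho_h$.

\begin{lemma}[Values and aggregates]
\label{lem:game}
Let $\pi$ have mean actions $m$ at $s_1$ and $m'$ at $s_4$. Then
\begin{equation}
\label{eq:agg}
z(\pi)=y+\bigl(\omega m+\sigma(m-m^\circ)\bigr)u+m'v,
\end{equation}
and for every price $p$,
\begin{equation}
\label{eq:loss}
J^\star(p)-J(\pi,p)\ge
G\bigl(m,\ \bar r-\omega\ip up+\sigma\ip u{p^\circ-p}\bigr)
+G\bigl(m',\ \ip v{F(y)-p}\bigr).
\end{equation}
The game has an equilibrium with $|q^\star|\le B_0$ and $w^\star\le C$ such that
$(q^\star,w^\star)$ depends only on $(\bar r,m^\circ)$.
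\end{lemma}

\begin{proof}
Given the first action $a$, we have $\E[\xi_j\mid a]=(a-m^\circ)/2$. Given $j$,
we have $\E[i\mid j]=\sigma\xi_j/2$ and
$\E[i'\mid j]=2\sigma\xi_j\ip u{p^\circ}$. This proves \eqref{eq:agg}. With
$V_4:=\Gamma(\ip v{F(y)-p})$, backward induction gives
\begin{align*}
q_p(s_4,a)&=a\ip v{F(y)-p},&
q_p((i,i'),a)&=i'-4i\ip up+V_4,\\
q_p(j,a)&=2\sigma\xi_j\ip u{p^\circ-p}+V_4,&
q_p(s_\varnothing,a)&=-\ip yp+V_4,
\end{align*}
and
\[
q_p(s_1,a)=\bar ra-\ip{y+\omega au}{p}+\sigma(a-m^\circ)\ip u{p^\circ-p}+V_4 .
\]
Keeping steps one and four in \eqref{eq:soft} proves \eqref{eq:loss}.

At $p=p^\circ$, every term containing $\sigma$ or $\xi$ vanishes. Also
$\ip v{F(y)-p^\circ}=0$, because $\omega v=0$. By \eqref{eq:fixed}, the best
response has mean action $m^\circ$ at $s_1$, and it is uniform elsewhere. By
\eqref{eq:agg} it produces the price $p^\circ$, so it is an equilibrium. Its
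occupancies after step one are uniform. Hence $w^\star(s_1,a)=C(1+am^\circ)/2$,
$w^\star(s_\varnothing,a)=0$, and $w^\star=1$ elsewhere. The bound on $q^\star$
follows from the displayed formulas.
\end{proof}

Let $\mathsf P_{\bar r,m^\circ,\sigma}$ be the law of the transition data,
averaged over a uniformly random $\xi$ with zero sum. Let
$\mathsf P^0_{\bar r}$ be the law obtained by setting $\xi=0$ in the
transitions. It does not depend on $m^\circ$ or $\sigma$.

\begin{lemma}[The partition is hidden]
\label{lem:hidden}
The total variation distance between $\mathsf P_{\bar r,m^\circ,\sigma}$ and
$\mathsf P^0_{\bar r}$ is at most $1/10$.
\end{lemma}

\begin{proof}
The data contain $k=2n$ states of the second layer, namely the next states in
$\mathcal D_1$ and the current states in $\mathcal D_2$. Under
$\mathsf P^0_{\bar r}$ they are independent and uniform, so they are distinct
with probability at least $1-2n^2/N$. Given $\xi$, the likelihood ratio is a
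product of $k$ factors $1+c_l\xi_{j_l}$, one for each of these states, with
$|c_l|\le1$.

When the states are distinct, this product is nonnegative and has mean one under
independent uniform signs. Under our prior, each pattern of the $k$ signs has
probability at least $((N/2-k)/N)^k\ge2^{-k}(1-8n^2/N)$. The averaged likelihood
ratio is then at least $1-8n^2/N$. The total variation distance is therefore at
most $10n^2/N=1/10$.
\end{proof}

The right sides of \eqref{eq:agg} and \eqref{eq:loss} do not involve $\xi$. We
may therefore apply \eqref{eq:testing} to the averaged laws.

\subsection{Proof of Theorem~\ref{thm:nonmonotone}}

\begin{proof}
Choose $z_0,z_1$ that violate \eqref{eq:monotone}. The continuous function
$t\mapsto\ip{z_1-z_0}{F(z_0+t(z_1-z_0))}$ has a negative increment over some
closed interval inside $(0,1)$. It therefore has a negative increment over
arbitrarily short subintervals of that interval. A sufficiently short one
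corresponds to a segment $[y-u,y+u]$ such that $(y,u,0)$ is admissible and
$\chi(t):=\ip u{F(y+tu)}$ satisfies $\chi(1)<\chi(-1)$. Set
\[
\bar r:=\frac{\chi(-1)+\chi(1)}2,\qquad
\gamma:=\frac{\chi(-1)-\chi(1)}2\in(0,1/4].
\]
By continuity, there is $t_0\in(0,1)$ such that
\begin{equation}
\label{eq:gap}
\iota\bigl(\bar r-\chi(m)\bigr)\ge\gamma/2
\qquad\text{whenever }\iota\in\{\pm1\}\text{ and }\iota m\in[t_0,1].
\end{equation}
Choose $\tau_0\le\gamma/8$ with $\tanh(\gamma/(4\tau_0))\ge t_0$.

\emph{Part (i).} Take $\omega=1$, $v=0$, and $\sigma=-1$. By \eqref{eq:gap}, the
continuous map $m\mapsto\tanh((\bar r-\chi(m))/\tau)$ sends each of $[t_0,1]$
and $[-1,-t_0]$ into itself. So \eqref{eq:fixed} has a solution $m_+$ in the
first interval and a solution $m_-$ in the second. By Lemma~\ref{lem:game}, the
games with $m^\circ\in\{m_+,m_-\}$ form a hard family.

In the games with $m^\circ=m_\iota$, \eqref{eq:agg} gives $z(\pi)=y+m_\iota u$
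for every $\pi$. Then \eqref{eq:loss} gives
$\cE(\pi)\ge G(m,\bar r-\chi(m_\iota))$. For each $m$ there is a sign with
$\iota m\le0$. For that sign, \eqref{eq:gap} and \eqref{eq:Gamma} show that this
loss is at least $\Gamma(\gamma/2)\ge\gamma/4$. The two averaged laws share
$\bar r$, so by Lemma~\ref{lem:hidden} they are within $1/5$ in total variation.
Now \eqref{eq:testing} gives the lower bound $\gamma/10$.

\emph{Part (ii).} We define two games, indexed by $\iota\in\{\pm1\}$. At $s_1$,
action $a$ has feature $y+au$ and deterministic reward $\bar ra$, and it leads
to the state $i=a$. At state $i$, the features are zero and action $a'$ has
deterministic reward $-\iota i\gamma(1+a')/4$. The soft value of state $i$ is
$-\iota i\gamma/4+\Gamma(\gamma/4)$. The equilibrium condition for the mean
first action is therefore
\[
m=\tanh\frac{\bar r-\chi(m)-\iota\gamma/4}{\tau}.
\]
By \eqref{eq:gap} and the choice of $\tau_0$, it has a solution with
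$\iota m\in[t_0,1]$, at which $\iota$ times the numerator is at least
$\gamma/4$.

Let $\epsilon_\tau:=\exp(-\gamma/(2\tau))\le1/2$. This equilibrium visits state
$-\iota$ with probability at most $\epsilon_\tau$. At state $\iota$ it plays
$a'=1$ with probability at most $\epsilon_\tau$. Let the behavior policy be
uniform at $s_1$ and play $a'=1$ with probability $\epsilon_\tau$ at both other
states. Then $w^\star\le4$ in both games, so they form a hard family.

The two games give the same episode unless $a'=1$. Their data laws are thus
within $n\epsilon_\tau\le1/2$ in total variation. If $\pi$ has mean action
$m_i'$ at state $i$, then step two of \eqref{eq:soft} gives
\[
\cE(\pi)\ge\sum_i\pi(i\mid s_1)\,G(m_i',-\iota i\gamma/4).
\]
The sum of these bounds over $\iota$ is at least
$2\Gamma(\gamma/4)\ge\gamma/4$. Now \eqref{eq:testing} gives the lower bound
$\gamma/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

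The proof follows a chain of three effects. The learner misjudges the first
action by about $1/(\tau\sqrt n)$. The hidden layer turns this into a shift of
the aggregate with unknown sign. Agents at the last step can then exploit the
resulting shift in price.

\begin{proof}
\emph{Choice of directions.} Take $z_0,\dots,z_3$ as in the definition of
nontriviality, and let $\cZ_0$ be their convex hull. By continuity we may move
$z_0$ and $z_1$ into the relative interior of $\cZ_0$. The mean value theorem
gives a point $y$ between them with $\ip{z_2-z_3}{DF(y)(z_1-z_0)}\ne0$. Let $u$
and $v$ be sufficiently small multiples of $z_1-z_0$ and $z_2-z_3$, with
suitable signs. Then $(y,u,v)$ is admissible. By continuity of $DF$, there is
$\lambda>0$ such that
\begin{equation}
\label{eq:slope}
\lambda\le\partial_t\ip v{F(y+tu+t'v)}\le2\lambda
\qquad\text{for all }|t|\le5,\ |t'|\le1 .
\end{equation}

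\emph{The family.} Take $\omega=0$, and let
\[
r_n:=\tfrac14\min\{1,\sqrt{C/n}\},\qquad\eta:=\tanh(r_n/\tau).
\]
For $\iota,\sigma\in\{\pm1\}$, use $\bar r=\iota r_n$ and $m^\circ=\iota\eta$.
These values satisfy \eqref{eq:fixed}, so Lemma~\ref{lem:game} gives a hard
family. The laws $\mathsf P^0_{\pm r_n}$ differ only in the rewards at $s_1$.
Their relative entropy is
\[
\frac{2n}{C}\,r_n\log\frac{1+r_n}{1-r_n}\le\frac{8nr_n^2}{C}\le\frac12,
\]
so they are within $1/2$ in total variation. By Lemma~\ref{lem:hidden}, the four
averaged laws satisfy
\begin{equation}
\label{eq:overlap}
\int\min_{\iota,\sigma}d\mathsf P_{\iota r_n,\iota\eta,\sigma}
\ge1-\frac12-\frac4{10}=\frac1{10}.
\end{equation}

\emph{The loss.} Fix a policy with mean actions $m$ and $m'$. Choose $\iota$ so
that $t:=|m-\iota\eta|\ge\eta$, and note that $t\le2$. By \eqref{eq:agg}, the
two values of $\sigma$ give the aggregates $y\pm tu+m'v$. Define
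\[
A_\pm:=\ip v{F(y)-F(y\pm tu+m'v)},\qquad A_0:=\ip v{F(y)-F(y+m'v)}.
\]
By \eqref{eq:slope}, both $A_--A_0$ and $A_0-A_+$ lie in
$[\lambda t,2\lambda t]$. Hence $A_--A_+\ge2\lambda t$ and
$|A_++A_--2A_0|\le\lambda t$. Monotonicity gives $m'A_0\le0$. Since $\Gamma$ is
even and convex, $\Gamma(A_+)+\Gamma(A_-)\ge2\Gamma(\lambda t)$. By
\eqref{eq:loss}, the exploitabilities for the two values of $\sigma$ sum to at
least
\begin{align*}
G(m',A_+)+G(m',A_-)
&\ge2\Gamma(\lambda t)-2\bigl[|m'|\lambda t/2-\tau I(m')\bigr]\\
&\ge2\Gamma(\lambda t)-2\Gamma(\lambda t/2)\ \ge\ \Gamma(\lambda\eta).
\end{align*}
The second inequality is $G(|m'|,\lambda t/2)\ge0$. The third uses
$2\Gamma(\lambda t/2)\le\Gamma(\lambda t)$ and $t\ge\eta$.

By \eqref{eq:testing} and \eqref{eq:overlap}, the minimax exploitability is at
least $\Gamma(\lambda\eta)/40$. Let $\eta_0:=\min\{1,\sqrt{C/n}/\tau\}$. Then
$\eta\ge\frac3{16}\eta_0$ and $\min\{\eta_0,\eta_0^2/\tau\}\ge\cR(n/C,\tau)$.
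The second bound in \eqref{eq:Gamma} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:unreg}}

\begin{proof}
The expected entropy penalty lies in $[0,\tau H\log|\mathcal A|]$, so
$|\cE-\cE_0|\le\varepsilon/2$. By Theorem~\ref{thm:upper},
$n=O(C/(\tau^2\varepsilon^2))=O(C\varepsilon^{-4})$ gives
$\E\,\cE(\widehat\pi)\le\varepsilon/2$. Conversely, suppose
$\E\,\cE_0(\widehat\pi)\le\varepsilon$ on the family of
Theorem~\ref{thm:lower}. Then $c_F\cR(n/C,\tau)\le3\varepsilon/2$. For small
$\varepsilon$, this forces either $\sqrt{C/n}/\tau$ or $C/(\tau^3n)$ to be
$O(\varepsilon)$. In both cases $n=\Omega(C\varepsilon^{-4})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:modular}}

\begin{proof}
Take an admissible $(y,u,0)$ with $u\ne0$, and set $\omega=\bar r=m^\circ=0$.
All these games share $(q^\star,w^\star)$. By Lemma~\ref{lem:hidden}, the
averaged laws for $\sigma=\pm1$ are within $1/5$ in total variation. The policy
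$\pi^+$ that always plays $+1$ has $z(\pi^+)=y+\sigma u$. The errors of any
estimate under the two signs sum to at least $2\|u\|$, so the argument of
\eqref{eq:testing} gives expected error at least $\frac45\|u\|$.

Let $p:=F(y)-u$. By \eqref{eq:loss}, the suboptimality at $p$ is at least
$G(m,\sigma\|u\|^2)$. These two losses sum to at least $2\Gamma(\|u\|^2)$, which
is at least $\frac34\|u\|^4$ by \eqref{eq:Gamma}. Now \eqref{eq:testing} gives
expected suboptimality at least $\frac3{10}\|u\|^4$.
\end{proof}

\section{Limitations and Future Work}

Our results concern sample complexity. The estimator searches over $\cQ\times\cW$,
and we do not claim that it can be computed efficiently. We have not optimized
the polynomial dependence on $H$, $B$, and $L$, and the lower bounds do not
address the dependence on the class sizes. The matching lower bound is for
transition data. With trajectories the characterization by monotonicity still
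holds, but the optimal rate may be faster.

We assume, as is usual for monotone games, that the population affects rewards
but not dynamics, and that base rewards are logged separately from the
interaction cost. The price map must be Lipschitz in a known aggregate, which
excludes singular costs such as the logarithm of the local density. Extending
the characterization to these costs, to misspecified classes, and to
population-dependent dynamics remains open.

\end{document}
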